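# Coordinatewise Regularized Newton Method for Convex Functions with Diagonally Dominant Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Newton method adds the norm of the gradient to every diagonal entry of the Hessian. We ask what happens if each entry receives instead $\sigma$ times the absolute value of its own partial derivative. Let $f\in C^3$ have a minimizer and a diagonally dominant Hessian, and let it be quasi-self-concordant in the maximum norm with constant $M$. If $\sigma/M$ exceeds a large absolute constant, then from any starting point the new method reduces the $\ell_1$-norm of the gradient by a factor $\epsilon$ in $O(1+\sigma R+\ln\epsilon^{-1})$ steps. Here $R$ is the initial distance to the optimal set in the maximum norm, and a step is the exact solution of one linear system. The bound does not involve the dimension, a condition number or the size of a level set. The asymptotic rate is quadratic. For network functions we obtain small explicit constants. In contrast, any regularization by a multiple of the identity with steps of maximum norm at most $1/M$ can need a number of steps of order $MR\ln\epsilon^{-1}$.

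## 1. Introduction.

The regularized Newton method (rnm) of R. Polyak [12], see also [10], minimizes a convex function $f:\mathbf R^n\to\mathbf R$ by the steps
$$\hat x:=x-\left(\nabla^2f(x)+\sigma\|\nabla f(x)\|_2I\right)^{-1}\nabla f(x),\tag{1}$$
with $\sigma=1$ in [12]. The step exists without strong convexity, its Euclidean length is at most $1/\sigma$, and local quadratic convergence is preserved.

N. Doikov [8] proved that the rnm converges globally on the quasi-self-concordant functions introduced by F. Bach [3]. It needs $O(MD\ln\epsilon^{-1})$ steps, where $M$ is the constant of the class and $D$ is the Euclidean diameter of the initial level set. Accelerated schemes [4], [8] replace $MD$, up to logarithms, by the power $2/3$ of $M$ times the Euclidean distance to a solution.

Euclidean distances grow with the number of variables, and this affects the method itself. All coordinates in (1) share one step of length $1/\sigma$. On a sum of $n$ copies of a function of one variable, each coordinate can be slowed down by a factor $\sqrt n$.

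For diagonally dominant Hessians one can work in the maximum norm. M. Cohen, A. Madry, D. Tsipras and A. Vladu [6] showed that their box-constrained Newton method needs
$$O\left((1+R_\infty\ln n)\ln\epsilon^{-1}\right)\tag{2}$$
iterations, where $R_\infty$ is the radius of the initial level set in this norm. They assume that the Hessian has nonpositive off-diagonal entries and changes by a bounded factor on unit cubes. Each iteration approximately solves a quadratic program over a cube by a special multilevel procedure. This is the best bound for the class that we know of. A related method for matrix scaling was found independently in [2].

Without diagonal dominance, about $n^{1/3}$ linear systems, up to other factors, are used in [9]. A polylogarithmic number of systems was recently obtained for the particular problem of scaling a symmetric M-matrix [11].

Our question is whether the rnm overcomes the dimension if its regularization is applied to each coordinate separately. We therefore replace the regularized function of [12] by
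$$F(x,y)=f(y)+\frac\sigma2\sum_{i=1}^n|\partial_if(x)|\,(y_i-x_i)^2 .\tag{3}$$
The Hessian of (3) at $y=x$ is the matrix that the affine-scaling method of T. Coleman and Y. Li [7] would use for the cube of radius $1/\sigma$ centered at $x$. We take full Newton steps for (3), with no constraints and no line search.

Assume that $f$ has a minimizer, that its Hessian is diagonally dominant, and that it is quasi-self-concordant in the maximum norm with constant $M$. The last condition is a differential, and stronger, form of the stability condition in [6]. We prove that for $\sigma$ at least a large absolute multiple of $M$ the number of steps is
$$O\left(1+\sigma R+\ln\epsilon^{-1}\right).$$
In comparison with (2), the product becomes a sum, the factor $\ln n$ disappears, and the radius of the level set is replaced by the distance $R$ to the optimal set. The quadratic program is replaced by one linear system.

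The main tool is the $\ell_1$-norm of the gradient with weights that grow exponentially in $|x_i-x_i^*|$. The use of exponential weights and cut-off functions in energy estimates is borrowed from the theory of elliptic equations [1].

Section 2 defines the method and the class of functions. Local quadratic convergence is proved in Section 3 and the global bound in Section 4. Section 5 contains lower bounds for regularization by a multiple of the identity.

## 2. Coordinatewise regularization at a point.

Functions of vectors and products of vectors are taken componentwise. We write $(u,v)$ for the inner product and $\|u\|_A^2=(Au,u)$. A symmetric matrix $A$ is *diagonally dominant* if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. Such matrices are positive semidefinite and form a convex cone.

Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. One step of the *coordinatewise regularized Newton method* (crnm) is
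$$\left(H+\sigma\operatorname{diag}|g|\right)h=-g,\qquad\hat x:=x+h .\tag{4}$$
If the matrix is singular, we take the solution of least Euclidean norm. The following theorem shows that the bound on the step of the rnm carries over to the maximum norm exactly for diagonally dominant Hessians.

**Theorem 1.** *Let $H$ be symmetric positive semidefinite and $\sigma>0$.*

1. *If $H$ is diagonally dominant, then (4) is solvable for every $g$, and $\|h\|_\infty\le1/\sigma$.*
2. *If $\|h\|_\infty\le1/\sigma$ for every $g$ without zero entries, then $H$ is diagonally dominant.*

[Proof]: 1. Add $tI$, $t>0$, to the matrix in (4), and let $i$ be an index at which the solution has the largest modulus. Then $h_i(Hh)_i\ge0$, so $(\sigma|g_i|+t)h_i^2\le|g_i||h_i|$ and $|h_i|\le1/\sigma$. The solutions stay bounded as $t\to0$. Hence (4) is solvable and they converge to its solution of least norm.

2. Fix $i$ and choose $a\in\{-1,1\}^n$ with $a_i=1$ and $a_jH_{ij}=-|H_{ij}|$ for $j\ne i$. For $g=-ta$ and $t\to\infty$ we have $\sigma h=a-(\sigma t)^{-1}Ha+O(t^{-2})$. Thus $\sigma h_i\le1$ implies $(Ha)_i\ge0$. □

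From now on $f\in C^3(\mathbf R^n)$, the optimal set $X^*$ is not empty, and for some $M>0$ and all $x,u,v$
$$\nabla^2f(x)\ \text{ is diagonally dominant},\tag{5}$$
$$|\nabla^3f(x)[u,u,v]|\le M\,(\nabla^2f(x)u,u)\,\|v\|_\infty .\tag{6}$$
The set $X^*$ may be unbounded. We denote by $d(x,X^*)$ the distance in the maximum norm.

Condition (6) has two standard consequences (see [8] for the Euclidean case). Integrating it along a segment gives
$$\nabla^2f(y)\preceq e^{M\|y-x\|_\infty}\,\nabla^2f(x).\tag{7}$$
Next, the inner product of $\nabla f(x+h)-g-Hh$ with $v$ equals $\int_0^1(1-t)\nabla^3f(x+th)[h,h,v]\,dt$. Since $\int_0^1(1-t)e^tdt<1$, we obtain
$$\|\nabla f(x+h)-g-Hh\|_1\le M\|h\|_H^2\qquad\text{if }M\|h\|_\infty\le1.\tag{8}$$

**Example 1.** We call $f$ a *network function* with constant $M$ if
$$f(x)=\sum_\alpha\phi_\alpha(\Delta_\alpha x),\qquad|\phi_\alpha'''|\le M\phi_\alpha'',\tag{9}$$
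where each $\Delta_\alpha x$ has the form $x_i-x_j$, $x_i+x_j$ or $x_i$. Such a function satisfies (5), and (6) with constant $2M$. Matrix scaling, matrix balancing and the Bradley–Terry likelihood are of this type with $M=1$.

The class (5)–(6) is wider. It contains $\ln\sum_ia_ie^{x_i}$, $a_i\ge0$, with $M=2$, and it is closed under addition with no increase of $M$.

## 3. Local convergence.

By (7), the kernel $\mathcal N$ of $\nabla^2f(x)$ does not depend on $x$. Hence $\nabla f$ is invariant under shifts along $\mathcal N$, it is orthogonal to $\mathcal N$, and $X^*=x^*+\mathcal N$ for any minimizer $x^*$. Let $[u]=\min_{v\in\mathcal N}\|u-v\|_\infty$. There is $m>0$ such that
$$(\nabla^2f(x^*)u,u)\ge m[u]^2,\qquad\forall u\in\mathbf R^n,\ x^*\in X^*.$$

**Theorem 2.** *Let (5) and (6) hold, $\sigma\ge M$ and $r=4\sigma m^{-1}\|\nabla f(x^0)\|_1<1$. Then the crnm sequence satisfies*
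$$\|\nabla f(x^s)\|_1\le\frac m{4\sigma}\,r^{2^s},\qquad d(x^s,X^*)\le\frac1{2\sigma}\,r^{2^s},\qquad s\ge0 .$$

[Proof]: Let $\|g\|_1\le m/(4\sigma)$, let $x^*$ be a minimizer nearest to $x$, and put $t=\|x-x^*\|_\infty=[x-x^*]$. From (7),
$$t\|g\|_1\ge(g,x-x^*)\ge mt\,(1-e^{-Mt})/M .$$
Therefore $e^{-Mt}\ge1/2$, and the Hessian is at least $\frac12\nabla^2f(x^*)$ on the segment $[x^*,x]$. It follows that $t\le2\|g\|_1/m$.

From (4) we have $\frac m2[h]^2\le\|h\|_H^2\le-(g,h)\le\|g\|_1[h]$, so $[h]\le2\|g\|_1/m$.

The vector $h$ minimizes $(g,u)+\frac12\|u\|_H^2+\frac\sigma2\sum|g_i|u_i^2$, and the first two terms are invariant under shifts along $\mathcal N$. Hence $\sum|g_i|h_i^2\le\|g\|_1[h]^2$, and by the Cauchy–Schwarz inequality $\sum|g_i||h_i|\le\|g\|_1[h]$. Using $g+Hh=-\sigma|g|h$, Theorem 1 and (8), we obtain
$$\|\nabla f(\hat x)\|_1\le(\sigma+M)\|g\|_1[h]\le4\sigma m^{-1}\|g\|_1^2 .$$
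Both bounds follow by induction. □

## 4. Global convergence.

The constant $m$ can be arbitrarily small, and it does not enter the results of this section. For a fixed $x^*\in X^*$ and a number $\beta>0$ we consider
$$\Phi(x)=\sum_{i=1}^n|\partial_if(x)|\cosh\left(\beta\sigma(x_i-x_i^*)\right).\tag{10}$$

The weights are suggested by the continuous version $\dot x=h$ of (4). Along it, $\ln|g_i|+\sigma x_i\operatorname{sgn}g_i$ has derivative $-1$ wherever $g_i\ne0$. Thus a partial derivative can stay large only while its coordinate travels. Full steps do not preserve this identity, or even the signs of the $g_i$, and we do not use it in the proofs.

**Theorem 3.** *There are absolute constants $\kappa\ge1$ and $0<\beta<1$ with the following property. If (5) and (6) hold and $\sigma\ge\kappa M$, then $\Phi(\hat x)\le(1-\beta^2)\Phi(x)$ for every $x$. Consequently, for any $x^0$ and $R=d(x^0,X^*)$,*
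$$\max\left\{\|\nabla f(x^s)\|_1,\ \beta\sigma\left(f(x^s)-f(x^*)\right)\right\}\le e^{\beta\sigma R-\beta^2s}\,\|\nabla f(x^0)\|_1,\qquad s\ge0.\tag{11}$$

The value of $\kappa$ given by the proof is far too large for computation. For network functions the constants are small.

**Theorem 4.** *Let $f$ be a network function with constant $M$ that has a minimizer, and let $\sigma\ge10M$ and $\beta=1/10$. Then $\Phi(\hat x)\le e^{-1/50}\Phi(x)$ for every $x$, and (11) holds with the exponent $\sigma R/10-s/50$.*

In both theorems the bound (11) follows from the contraction of $\Phi$. Indeed, take $x^*$ nearest to $x^0$, and use $\cosh t\ge\max\{1,|t|\}$ together with $f(x)-f(x^*)\le(g,x-x^*)$.

We start with the part common to both proofs. The change of variables $x\to\sigma x$ makes $\sigma=1$ and replaces $M$ by $\mu=M/\sigma$. Fix $x$ and put
$$p=-h,\qquad z=\beta(x-x^*),\qquad\xi=\nabla f(x-p)-g+Hp .$$
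By (4) and Theorem 1,
$$\|p\|_\infty\le1,\qquad Hp=g-|g|p,\qquad\nabla f(\hat x)=|g|p+\xi.\tag{12}$$
We will estimate the four numbers
$$G=(g,\sinh z),\quad U=(g,p\cosh z),\quad V=(Hp,p\cosh z),\quad W=(|\xi|,\cosh(z-\beta p)).$$

**Lemma 1.** *If $0<\beta\le1/10$, $0\le b\le\beta/2$ and $2\beta\le c\le1/2$, then*
$$\Phi(\hat x)\le(\cosh\beta-b)\,\Phi(x)-G\sinh\beta+bU-cV+W.\tag{13}$$

[Proof]: We first show that for $\gamma=\pm\beta$ and $|u|\le1$
$$|u|e^{-\gamma u}\le e^{-\gamma}-(1-u)(b+cu).\tag{14}$$
On $[0,1]$ the derivative of $ue^{-\gamma u}$ is at least $0.9e^{-0.1}>b+c$, which gives (14) for $u\ge0$.

Let $u=-v$ with $0\le v\le1$. Since $v(1+v)\ge3v-1$, the right side of (14) minus the left side is at least
$$e^{-\beta}-2b+c(3v-1)-ve^{\beta}.$$
This affine function of $v$ is positive at $v=0$. At $v=1$ it equals $2(c-b-\sinh\beta)\ge0$. So (14) holds.

Write $g_i=a_i|g_i|$ with $a_i=\pm1$. Apply (14) with $u=a_ip_i$ and $\gamma=\pm a_i\beta$, multiply by $\frac12|g_i|e^{\pm z_i}$, and sum over both signs and all $i$. In view of (12),
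$$(|g||p|,\cosh(z-\beta p))\le(\cosh\beta-b)\Phi(x)-G\sinh\beta+bU-cV .$$
The last equality in (12) now gives (13). □

We also need the representation of a diagonally dominant matrix $A$ as a sum over edges:
$$(Au,v)=\sum_\alpha w_\alpha\,\Delta_\alpha u\,\Delta_\alpha v,\qquad\Delta_\alpha u=u_\alpha^+-u_\alpha^-,\qquad w_\alpha\ge0.\tag{15}$$
Each pair $i<j$ with $A_{ij}\ne0$ gives an edge of weight $|A_{ij}|$ with ends $u^+=u_i$ and $u^-=-u_j\operatorname{sgn}A_{ij}$. Each $i$ gives an edge of weight $A_{ii}-\sum_{j\ne i}|A_{ij}|$ with ends $u^+=u_i$ and $u^-=0$. We omit the index $\alpha$ when no confusion can arise.

If $\theta$ is an odd function, the ends of the vector $\theta(z)$ are $\theta(z^\pm)$. If $\lambda$ is even, the ends of $p\lambda(z)$ are $p^\pm\lambda(z^\pm)$. In particular, for odd nondecreasing $\theta$ and $\chi$,
$$\text{every term of }(A\theta(z),\chi(z))\text{ in (15) is nonnegative.}\tag{16}$$

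[Proof of Theorem 3]: We take
$$K=2\cdot10^5,\qquad\beta=\frac1{2K},\qquad\nu=\frac{e^{-K}}K,\qquad\kappa=\frac{1+K/\beta}\nu,$$
so that $\mu(1+K/\beta)\le\nu$.

*1. Truncations.* For integers $k\ge0$ let
$$\theta_k(t)=\operatorname{sgn}t\cdot\min\{1,(|t|-k)_+\},\qquad F_k=(g,\theta_k(z)).$$
We have $\beta g=\bar Az$, where $\bar A$ is the mean of the Hessian over $[x^*,x]$. By (16), $(g,\chi(z))\ge0$ for every odd nondecreasing $\chi$. This applies to $\theta_k$ and to $\sinh t-\frac12\sum_ke^k\theta_k(t)$. Therefore
$$F_k\ge0,\qquad\sum_ke^kF_k\le2G.\tag{17}$$

Let $I$ be a set of at most $K$ consecutive nonnegative integers. Put $\Theta=\sum_{k\in I}\theta_k(z)$ and $F_I=\sum_{k\in I}F_k$. Denote by $A_1$ and $A_2$ the means of the Hessian over the segments $[x-\Theta/\beta,\,x]$ and $[x^*,\,x-\Theta/\beta]$. Then
$$\beta g=A_1\Theta+A_2(z-\Theta).\tag{18}$$
Both $\Theta$ and $z-\Theta$ are odd nondecreasing functions of $z$. By (16), for every odd nondecreasing $\chi$,
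$$0\le(A_1\Theta,\chi(z))\le\beta(g,\chi(z)),\qquad0\le(A_2(z-\Theta),\chi(z))\le\beta(g,\chi(z)).\tag{19}$$
In particular, $\|\Theta\|_{A_1}^2\le\beta F_I$.

Since $\|\Theta\|_\infty\le K$, it follows from (7) that $e^{-\nu}A_1\preceq\nabla^2f(y)\preceq e^\nu A_1$ whenever $\|y-x\|_\infty\le1$. For such $y$, and in particular for $y=x$,
$$\tfrac12A_1\preceq\nabla^2f(y)\preceq2A_1,\qquad|((\nabla^2f(y)-A_1)u,v)|\le2\nu\|u\|_{A_1}\|v\|_{A_1}.\tag{20}$$
Taking $I=\{k\}$, we obtain
$$\|\theta_k(z)\|_H^2\le2\beta F_k.\tag{21}$$

*2. The weighted energy.* On each edge of $H$ put
$$\delta=\Delta p,\qquad\rho=\max\{|z^+|,|z^-|\},\qquad\eta=\min\left\{1,\big||z^+|-|z^-|\big|\right\},$$
and let
$$T=\sum_\alpha w\,(\delta^2+\eta^2)\cosh\rho,\qquad E(a)=\sum_{\alpha:\ \rho>a}w\,(\delta^2+\eta^2).$$
Since $\sum_{0\le k<a}e^k\le2e^a$ and $e^\rho\le2\cosh\rho$, we have
$$\sum_{k\ge0}e^kE(k-j)\le4e^jT,\qquad j\ge0.\tag{22}$$

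Let $\lambda:\mathbf R\to[0,1]$ be even and 1-Lipschitz, with $\lambda(t)=0$ for $|t|\le a$ (no condition if $a<0$). Then $|\Delta(p\lambda(z))|\le|\delta|+\eta$ on every edge, and the difference vanishes if $\rho\le a$. Hence
$$\|p\lambda(z)\|_H^2\le2E(a).\tag{23}$$

Suppose $\eta>0$. At least half of the interval $[\rho-\eta,\rho]$ lies in one interval $[k,k+1]$ with $k>\rho-2$. For this $k$ we have $|\Delta\theta_k(z)|\ge\eta/2$. Using (21) and (17), we obtain
$$\sum_\alpha w\,\eta^2\cosh\rho\le4e^2\sum_ke^k\|\theta_k(z)\|_H^2\le120\,\beta G.\tag{24}$$

*3. The bound for $V$.* The function $\ln\cosh t$ is 1-Lipschitz, so $|\cosh z^+-\cosh z^-|\le\eta\cosh\rho$. Therefore on every edge
$$\delta\,\Delta(p\cosh z)\ge(\delta^2-|\delta|\eta)\cosh\rho\ge\tfrac12(\delta^2-\eta^2)\cosh\rho .$$
Together with (24) this gives
$$V\ge\tfrac12T-120\,\beta G.\tag{25}$$

*4. The bound for $U$.* For $k\ge0$ let
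$$\lambda_k(t)=e^{-k-1}\left(1-\big||t|-k\big|\right)_+\cosh t,\qquad u_k=p\lambda_k(z).$$
Then $p\cosh z=\sum_ke^{k+1}u_k$. The function $\lambda_k$ satisfies the assumptions of (23) with $a=k-1$.

We use (18) with $I_k=\{l\ge0:k-2\le l\le k+1\}$. By (19), (20) and (23),
$$(A_1\Theta,u_k)\le\tfrac12\|\Theta\|_{A_1}^2+\tfrac12\|u_k\|_{A_1}^2\le\tfrac12\beta F_{I_k}+2E(k-1).$$

Consider an edge of $A_2$ on which $\Delta u_k\ne0$ and $\Delta(z-\Theta)\ne0$. One of the values $z^\pm$, say $t$, satisfies $\big||t|-k\big|<1$. The function $\sum_{l\in I_k}\theta_l$ has slope one on $[t-1,t+1]$. So the other value lies outside this interval, and $|\Delta\Theta|\ge1\ge\frac12|\Delta u_k|$. By (16) and (19),
$$(A_2(z-\Theta),u_k)\le2(A_2(z-\Theta),\Theta)\le2\beta F_{I_k}.$$

Thus $(g,u_k)\le\frac52F_{I_k}+2\beta^{-1}E(k-1)$. Summing with the weights $e^{k+1}$ and using (17) and (22), we obtain
$$U\le5(1+e+e^2+e^3)G+8e^2\beta^{-1}T\le160\,\beta^{-1}(T+\beta G).\tag{26}$$

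*5. The bound for $W$.* Let $\Xi_k=\sum_{i:\,|z_i|\ge k}|\xi_i|$. Since $\cosh(z_i-\beta p_i)\le e^{\lfloor|z_i|\rfloor+2}$, we have $W\le e^2\sum_ke^k\Xi_k$. For $k\le K$, inequality (8) gives
$$\Xi_k\le\mu\|p\|_H^2\le\mu E(k-K-1).$$

For $k>K$ we split the step into $p^1=p\,|\theta_{k-K-1}(z)|$ and $p^2=p-p^1$. Then
$$\xi=\left[\nabla f(x-p^1)-g+Hp^1\right]+\Big(H-\int_0^1\nabla^2f(x-p^1-tp^2)\,dt\Big)p^2 .$$
By (8) and (23), the $\ell_1$-norm of the first term is at most $2\mu E(k-K-1)$.

The vector $p^2$ vanishes where $|z_j|\ge k-K$, and $\|p^1+tp^2\|_\infty\le1$. So the second term contributes to $\Xi_k$ at most twice the maximum, over $\|y-x\|_\infty\le1$, of
$$L(y)=\sum_{i:\,|z_i|\ge k}\ \ \sum_{j:\,|z_j|\le k-K}|\nabla^2f(y)_{ij}| .$$

Take $I=\{k-K,\dots,k-1\}$ in part 1. On every edge counted in $L(y)$ we have $\Delta\Theta\,\Delta\theta_{k-1}(z)=K$. On all edges $|\Delta\theta_{k-1}(z)|\le|\Delta\Theta|$. By (16), (20) and (19),
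$$KL(y)\le(\nabla^2f(y)\Theta,\theta_{k-1}(z))\le(A_1\Theta,\theta_{k-1}(z))+2\nu\|\Theta\|_{A_1}^2\le\beta(F_{k-1}+2\nu F_I).$$

We now sum over $k$ with the weights $e^k$. Using (17), (22) and $\mu\le\nu=e^{-K}/K$, we obtain
$$W\le e^2\Big[8\mu e^{K+1}T+\frac{2\beta}K\left(2e+8\nu e^K\right)G\Big]\le\frac{200}K(T+\beta G).\tag{27}$$

*6. Conclusion.* Apply Lemma 1 with $b=2\beta^2=\beta/K$ and $c=1/240$. Since $G\ge0$, it follows from (25) that
$$-G\sinh\beta-cV\le-\frac{T+\beta G}{480}.$$
By (26) and (27), $bU+W\le360K^{-1}(T+\beta G)$, and $360/K<1/480$. Hence
$$\Phi(\hat x)\le(\cosh\beta-2\beta^2)\Phi(x)\le(1-\beta^2)\Phi(x).\qquad\square$$

[Proof of Theorem 4]: After the change of variables, $|\phi_\alpha'''|\le\beta\phi_\alpha''$ with $\beta=1/10$. We use the terms of (9) as edges and put
$$w=\phi''(\Delta x),\quad J=\phi'(\Delta x)-\phi'(\Delta x^*),\quad\delta=\Delta p,\quad\tau=\tanh\frac{|\Delta z|}2,\quad\psi=\frac{\cosh z^++\cosh z^-}2 .$$
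Since $\nabla f(x^*)=0$, we have $(g,v)=\sum_\alpha J\,\Delta v$ for all $v$. The sign of $J$ agrees with that of $\Delta z$.

Integrating the bound on $\phi'''$ gives $w(1-e^{-|\Delta z|})\le\beta|J|\le w(e^{|\Delta z|}-1)$. As $e^{|\Delta z|}=(1+\tau)/(1-\tau)$, this implies
$$w\tau\le\beta|J|,\qquad\beta|J|(1-\tau)\le2w\tau.\tag{28}$$

Further, $|\Delta\cosh z|\le|\Delta\sinh z|=2\tau\psi$, and
$$\Delta(p\cosh z)=\psi\delta+\bar p\,\Delta\cosh z,\qquad\bar p=\tfrac12(p^++p^-),\qquad|\bar p|\le1-\tfrac12|\delta| .$$
Therefore the contributions of one edge to $G$, $U$ and $V$, divided by $\psi$, satisfy
$$G_\alpha=2|J|\tau,\qquad V_\alpha\ge w(\delta^2-2\tau|\delta|),$$
$$U_\alpha\le2|J|\tau+|J|(1-\tau)|\delta|\le2|J|\tau+2\beta^{-1}w\tau|\delta| .$$

The edge adds $\pm(\phi'(\Delta x-\delta)-\phi'(\Delta x)+w\delta)$ to at most two entries of $\xi$. Since $|\delta|\le2$, the modulus of this number is at most
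$$w\beta^{-1}\left(e^{\beta|\delta|}-1-\beta|\delta|\right)\le0.054\,w\delta^2 .$$
So $W\le\sum_\alpha\psi W_\alpha$ with $W_\alpha=2e^\beta\cdot0.054\,w\delta^2\le0.12\,w\delta^2$.

Take $b=1/40$ and $c=1/2$ in Lemma 1. By (28),
$$-G_\alpha\sinh\beta+bU_\alpha-cV_\alpha+W_\alpha\le w\left(-1.5\,\tau^2+1.5\,\tau|\delta|-0.38\,\delta^2\right)\le0,$$
because $1.5^2<4\cdot1.5\cdot0.38$. It remains to note that $\cosh0.1-1/40<e^{-1/50}$. □

Under the assumptions of Theorem 3, the quantity $r$ of Theorem 2 is at most $1/2$ after
$$N_0=\left\lceil\beta^{-1}\sigma R+\beta^{-2}\ln\max\{1,\,8\sigma m^{-1}\|\nabla f(x^0)\|_1\}\right\rceil$$
steps. So $d(x^s,X^*)\le\epsilon/\sigma$ is reached in $N_0+O(\ln\ln\epsilon^{-1})$ steps, and $m$ enters only through its logarithm.

**Example 2.** To scale a nonnegative matrix $(a_{ij})$ to row sums $u_i$ and column sums $v_j$, one minimizes the network function
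$$f(x,y)=\sum_{i,j}a_{ij}e^{x_i-y_j}-(u,x)+(v,y).$$
The norm $\|\nabla f\|_1$ is the total error in the row and column sums. Suppose there is an exact scaling with all factors in $[e^{-R},e^R]$. Then the crnm with $\sigma=10$, started at zero, reduces this error by a factor $\epsilon$ in at most $\lceil50(R+\ln\epsilon^{-1})\rceil$ steps. This holds for every size and sparsity pattern, and the method does not need to know $R$.

## 5. Regularization by a multiple of the identity.

One might hope to obtain (11) by changing $\sigma$ or the norm in (1). To examine this, let
$$\phi(t)=2\ln\cosh\frac t2,\qquad f(x)=\sum_{i=1}^nc_i\phi(x_i),\qquad x^0=(R,\dots,R),\qquad R\ge12 .$$
For $c_i>0$ this is a network function with $M=1$ and $x^*=0$. We have $|\phi'|<1$ everywhere, and $\phi'(t)\ge0.9$, $\phi''(t)\le0.1$ for $t\ge3$.

**Theorem 5.**

1. *Let $c_i=1$. The rnm (1) needs at least $\sigma\sqrt n\,(R-3)$ steps to halve $\|\nabla f(x^0)\|_1$. If $0<\sigma\le1/12$, it also has a cycle of period two.*
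2. *Let $c_i=6^{1-i}$ and $\epsilon=6^{-n}$. Let $x^{s+1}=x^s-(\nabla^2f(x^s)+\lambda_sI)^{-1}\nabla f(x^s)$, with any $\lambda_s\ge0$ such that $\|x^{s+1}-x^s\|_\infty\le1$. Then $\|\nabla f(x^s)\|_1\le\epsilon\|\nabla f(x^0)\|_1$ implies $s\ge\frac12R\log_6\epsilon^{-1}$.*

[Proof]: 1. The coordinates remain equal, so each changes by at most $1/(\sigma\sqrt n)$ per step. They must fall below $3$ before the gradient is halved.

We have $\phi''/\phi'=1/\sinh t$. So the points $\pm(t,0,\dots,0)$ form a cycle if $2t(\sigma+1/\sinh t)=1$. The left side tends to $2$ as $t\to0$, and it is less than $1$ at $t=4$ if $\sigma\le1/12$. Hence a root exists.

2. Every coordinate steps in the direction of zero, by at most $1$. Once it is below $3$, it remains so. We say that a step belongs to phase $j$ if $j$ is the least index with $x_j\ge3$. The phases occur in increasing order.

In phase $j$ the coordinate $x_j$ decreases by
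$$\delta_j=\frac{c_j\phi'(x_j)}{c_j\phi''(x_j)+\lambda_s}\le1 .$$
This forces $\lambda_s\ge0.8c_j$, and then $\delta_j\ge0.8c_j/\lambda_s$. A coordinate $i>j$ changes by at most $c_i/\lambda_s\le1.25\cdot6^{j-i}\delta_j$.

The sum of the $\delta_j$ over phase $j$ is at most $R$. So during all phases $j<i$ the coordinate $x_i$ changes by at most $1.25R\sum_{j<i}6^{j-i}\le R/4$. Therefore phase $i$ lasts at least $3R/4-3\ge R/2$ steps.

Until phase $n$ ends, $\|\nabla f(x^s)\|_1\ge0.9\cdot6^{1-n}>\epsilon\|\nabla f(x^0)\|_1$. This gives $s\ge nR/2$. □

On both functions the crnm with $\sigma=10$ needs at most $\lceil50(R+\ln\epsilon^{-1})\rceil$ steps. By Theorem 1, on the first function it needs at least $\sigma(R-3)$ steps to halve the gradient. So the term $\sigma R$ in Theorems 3 and 4 is of the right order for the crnm.

## 6. Concluding remarks.

The matrix in (4) is diagonally dominant and has the same off-diagonal pattern as the Hessian. A step of the crnm therefore requires the same kind of linear system as a step of the rnm.

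Our bounds count exactly solved systems. We have not analyzed inexact solutions, and we claim no improvement of the running times for matrix scaling in [5] and [6]. We have not carried out numerical experiments.

Two questions remain open. The first is whether Theorem 3 holds with a moderate $\kappa$, as it does for network functions. The second is whether the term $\ln\epsilon^{-1}$ can be reduced by a bound that is still independent of $n$ and $m$.
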